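\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Consistent discretization of finite/fixed-time controllers for linear plants without extra conditions on the gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyakov, Efimov and Ping gave a static sampled-time implementation of a class of homogeneous controllers for nilpotent linear plants. It keeps finite-time or nearly fixed-time stability if and only if a contraction condition holds. We show that this condition can fail for the double integrator, and we construct a scheme that does not need it. The scheme covers all controllable linear plants and all controllers of that class, and it is globally Lipschitz. For negative degrees it can be tuned so that the state vanishes by the time $\max\{T(x_0),\tilde nh\}$, where $T$ is the continuous-time settling time, $\tilde n$ is the controllability index and $h$ is the sampling period. These properties hold for every $h$ if the plant is homogeneous, and for small $h$ otherwise. The loop is Input-to-State Stable unless the original control is bounded. We also treat an arbitrary locally bounded finite-time or nearly fixed-time stabilizer of a linear plant that is continuous away from zero. It has a consistent, possibly discontinuous, discretization if and only if the sampled plant is controllable for every $h$.
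\end{abstract}

\section{Introduction}

A homogeneous stabilizing feedback of negative degree brings the state to zero in a finite time \cite{BB05}. With a positive degree, it brings all states into any given ball around zero in a common time. For linear plants such feedbacks can be computed from linear matrix inequalities (LMIs) by the controllability function, or implicit Lyapunov function, method \cite{Kor79}, \cite{PEP15}, \cite{Zim20}. Both properties are usually lost when the feedback is simply sampled and held: the state may oscillate near the origin or diverge far from it \cite{Efi17}, \cite{Lev13}.

Discretizations that keep the type of convergence are called consistent \cite{PEB19}. Implicit methods provide them for several sliding mode controllers of low order \cite{AB10}, \cite{HAB20}, \cite{SA25}. A recent result of this kind treats a PID-like controller of the double integrator, for two gain designs, with a computer-assisted proof \cite{Zapf26}. That paper also reviews chattering-free implementations of particular algorithms of higher order. The explicit method of \cite{HJL23} reduces the chattering of homogeneous sliding modes.

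The closest work is that of Polyakov, Efimov and Ping \cite{PEP}. For a single-input nilpotent plant of order $n$ they give two implementations of the controller of \cite{PEP15}, \cite{Zim20}. The first always converges, but it runs in open loop for $n$ periods at a time. The second is a static feedback. By their main result \cite[Theorem 5]{PEP}, it is consistent if and only if an iterate of the closed-loop map contracts the homogeneous norm over a range of scales. This condition is checked numerically in an example. Multiple-input plants are covered if they are cascades of such systems.

This paper removes the contraction condition and the structural assumptions.
\begin{itemize}
\item Theorem \ref{thm:main} gives a globally Lipschitz static discretization for every controllable plant and every controller of the above class with a nonzero degree. It is valid for all sampling periods if the plant is homogeneous, as it is in \cite[Theorem 5]{PEP}, and for small periods otherwise. In the finite-time case it can be tuned so that sampling does not increase the settling time, except when that time is shorter than $\tilde n$ periods. Theorem \ref{thm:iss} establishes its robustness.
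\item Theorem \ref{thm:general} obtains the same settling-time bound, for small periods, for any locally bounded finite-time stabilizer of a linear plant. It has a nearly fixed-time counterpart. The sampled feedback may then be discontinuous. Corollary \ref{cor:iff} determines when all periods can be allowed.
\item Proposition \ref{prop:fail} shows that a new scheme is needed. For the double integrator and each admissible nonzero degree there are gains for which the static scheme of \cite{PEP} has a nonzero equilibrium at every period.
\end{itemize}

We use several known tools. Dead-beat gains are classical \cite{OR81}, and corrections of a feedback for the effect of the hold are studied in \cite{NG05}. Scheduling over nested invariant ellipsoids and convex interpolation of LMI solutions come from constrained control \cite{HL03}, \cite{WK03}. Our formula for large states is in the spirit of nested saturations \cite{Teel92}. The proof of Theorem \ref{thm:general} starts from the blockwise exact tracking of \cite[Theorem 4]{PEP} and removes its memory by dynamic programming.

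\textit{Notation}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm; $e_i$ is the $i$-th coordinate vector; $\succ$ and $\succeq$ order symmetric matrices; $\E(Z)=\{x:x^\top Z^{-1}x\le1\}$ for $Z\succ0$; $r^G=e^{G\ln r}$ for $r>0$; $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ are the usual classes of comparison functions.

\section{Problem Statement}

We study the plant
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad x(0)=x_0\in\R^n,\quad u\in\R^m .
\end{equation}
If it is controllable, $\tilde n$ denotes the least integer with $\rank[B,AB,\dots,A^{\tilde n-1}B]=n$. A static sampled-time controller applies $u(t)=\tilde u_h(x_k)$ on $[t_k,t_{k+1})$, where $t_k=kh$ and $x_k=x(t_k)$. Then
\begin{equation}\label{eq:loop}
x_{k+1}=f(x_k):=A_hx_k+B_h\tilde u_h(x_k),\qquad A_h=e^{hA},\quad B_h=\int_0^he^{sA}B\,ds .
\end{equation}

All stability notions below are global and uniform, and they concern all $t\ge0$, including the times between samples. A closed loop is \emph{Lyapunov stable} if its solutions obey $\|x(t)\|\le\sigma(\|x_0\|)$ for some $\sigma\in\mathcal K_\infty$. Such a loop is \emph{finite-time stable} if $x(t)=\zero$ for $t\ge T(x_0)$, with $T$ locally bounded. It is \emph{nearly fixed-time stable} if
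\begin{equation}\label{eq:b}
b(t):=\sup\{\|x(s)\|:\ s\ge t,\ x(\cdot)\text{ is a solution}\}\to0\quad\text{as }t\to\infty .
\end{equation}

\begin{definition}[\cite{PEP}]\label{def:cons}
Let a feedback $u$, continuous on $\R^n\setminus\{\zero\}$, make \eqref{eq:plant} finite-time (nearly fixed-time) stable. A family $\{\tilde u_h\}_{h>0}$ is a \emph{consistent discretization} of $u$ if
\begin{itemize}
\item each sampled-time loop is finite-time (nearly fixed-time) stable;
\item $\tilde u_h\to u$ as $h\to0$, uniformly on compact subsets of $\R^n\setminus\{\zero\}$.\footnote{This is the form in which the approximation property is verified in \cite[Proposition 1]{PEP}.}
\end{itemize}
It is \emph{conditionally consistent} if $h$ is restricted to an interval $(0,h_0)$.
\end{definition}

We seek such families without any assumption on the gains beyond those of the continuous-time design. We also want the continuous-time convergence estimates to survive sampling.

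\section{Preliminaries: Homogeneous systems}

\subsection{Homogeneous stabilization of a linear plant}

The controllers in question are described by the following result of \cite{PEP15}, \cite{Zim20}, in the form given in \cite[Theorem 3 and Corollary 1]{PEP}.

\begin{theorem}\label{thm:known}
Let $\{A,B\}$ be controllable, $\mu\in[-1,1/\tilde n]\setminus\{0\}$ and $\rho>0$. There are matrices $K_0,G_0,K$ and $X\succ0$ such that $A_0=A+BK_0$, $G=I_n+\mu G_0$ and $\Omega=A_0+BK+\rho G$ satisfy
\begin{gather}
A_0G_0-G_0A_0=A_0,\qquad G_0B=\zero,\label{eq:G0}\\
\Omega X+X\Omega^\top=\zero,\qquad GX+XG^\top\succ0 .\label{eq:LMI}
\end{gather}
For any such matrices put $\dn_r=r^G$. Let $\|x\|_\dn$ be the unique $r>0$ with $\dn_r^{-1}x\in\partial\E(X)$, and let $\|\zero\|_\dn=0$. Under the feedback
\begin{equation}\label{eq:u}
u(x)=K^c(\|x\|_\dn)x,\qquad K^c(r)=K_0+r^{1+\mu}K\dn_r^{-1},
\end{equation}
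the solution of \eqref{eq:plant} with $\|x_0\|_\dn=r>0$ is $x(t)=Q_t(r)x_0$, and $\|x(t)\|_\dn=r_t$, where
\begin{equation}\label{eq:Q}
r_t=(r^{-\mu}+\mu\rho t)^{-1/\mu},\qquad Q_t(r)=\dn_{r_t}\,(r/r_t)^{\Omega/\rho}\,\dn_r^{-1}.
\end{equation}
This holds while $r^{-\mu}+\mu\rho t>0$, and $x(t)=\zero$ afterwards.
\end{theorem}

The estimates to be preserved are therefore
\begin{equation}\label{eq:cont}
T(x_0)=\frac{\|x_0\|_\dn^{-\mu}}{|\mu|\rho}\quad(\mu<0),\qquad\qquad \|x(t)\|_\dn\le(\mu\rho t)^{-1/\mu}\quad(\mu>0).
\end{equation}
We speak of a \emph{homogeneous plant} when $K_0=\zero$. This is the case if $m=1$ and $A$ is nilpotent \cite[Remark 2]{PEP}.

\subsection{Dilations}

After the change of variables $x\mapsto X^{-1/2}x$ we may assume $X=I_n$. We do so everywhere except in Proposition \ref{prop:fail}. Then $\Omega$ is skew-symmetric. Let $\alpha\ge\beta>0$ be the extreme eigenvalues of $(G+G^\top)/2$. Differentiation in $\kappa$ gives $\kappa^\beta\|x\|\le\|\dn_\kappa x\|\le\kappa^\alpha\|x\|$ for $\kappa\ge1$. Hence
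\begin{equation}\label{eq:norms}
\|\dn_r^{-1}x\|^{1/\alpha}\le\|x\|_\dn/r\le\|\dn_r^{-1}x\|^{1/\beta}\qquad\text{if }\|\dn_r^{-1}x\|\ge1 .
\end{equation}

By \eqref{eq:G0}, $G_0A_0^jB=-jA_0^jB$. So $\R^n$ is the direct sum of the nonzero subspaces $\im A_0^jB$, $0\le j<\tilde n$, and $A_0^{\tilde n}=\zero$. The matrix $D_\ell=\ell^{I_n-G_0}$ multiplies the $j$-th subspace by $\ell^{j+1}$. It follows that
\begin{equation}\label{eq:scale}
\dn_r=r^{1+\mu}D_{r^{-\mu}},\qquad \ell D_\ell^{-1}B=B,\qquad \ell D_\ell^{-1}AD_\ell=A^{[\ell]}:=A_0-BK_0D_\ell .
\end{equation}

\section{Discretization of Homogeneous and General Controls}

All proofs are collected in the Appendix.

\subsection{Homogeneous control}

Our scheme joins a prediction of \eqref{eq:u} to a dead-beat gain. The latter must scale correctly with $h$.

\begin{lemma}[Dead-beat gain]\label{lem:db}
There is $h_1>0$, with $h_1=\infty$ if $K_0=\zero$, such that for $0<h<h_1$ there are gains $K_F=\hat K_hD_h^{-1}$ for which $F=A_h+B_hK_F$ satisfies $F^{\tilde n}=\zero$. The matrices $\hat K_h$ and $\hat F_h=D_h^{-1}FD_h$ are bounded uniformly in $h$, and they are constant if $K_0=\zero$.

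If $K_0=\zero$ or $m=1$, then for any $h>0$ the states that can be steered to zero in $\tilde n-1$ sampling periods form a proper subspace.
\end{lemma}

The scheme has two parameters that do not depend on $h$: a small $\varepsilon\in(0,1)$ and a number $c\ge0$. We always take $c=0$ if $\mu>0$. Put
\[
h_0=\ell_h=\infty\quad\text{if }K_0=\zero,\qquad
h_0=\min\{h_1,\varepsilon^{2\tilde n}\},\ \ \ell_h=h^{-1/(2\tilde n)}\quad\text{if }K_0\ne\zero .
\]
For $0<h<h_0$ consider the interval
\[
J_h=\{r>0:\ h/\varepsilon\le r^{-\mu}\le\ell_h\},
\]
with endpoints $0\le\underline r<\overline r\le\infty$. At the levels $r\in J_h$ the sampling is fast compared with the motion. We define matrices $Z(r)\succ0$ and $Y(r)$ on $J_h$ and below it, and then the feedback.

\textit{Levels in $J_h$.} We predict the control half a period ahead and inflate the level sets of $\|\cdot\|_\dn$ by a nonincreasing factor $\lambda(r)\ge1$:
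\begin{equation}\label{eq:mid}
\begin{gathered}
\bar K(r)=K^c(r_{h/2})Q_{h/2}(r),\qquad \lambda(r)=(1+chr^\mu)^{\beta/2},\\
Z(r)=\lambda(r)^2\dn_r\dn_r^\top,\qquad Y(r)=\bar K(r)Z(r).
\end{gathered}
\end{equation}

\textit{Levels below $J_h$, if $\underline r>0$.} Let
\[
Z_F=\eta\sum_{j=0}^{\tilde n-1}4^jF^jZ(\underline r)(F^j)^\top,
\]
where $\eta>0$ is the largest number for which
\begin{equation}\label{eq:eta}
Z_F\preceq\tfrac12Z(\underline r),\qquad \|K_FZ_FK_F^\top\|\le\lambda(\underline r)^2\,\underline r^{\,2+2\mu}\|K\|^2 .
\end{equation}
It exists because $K\ne\zero$: the matrix $A_0+BK=\Omega-\rho G$ is Hurwitz, while $A_0$ is nilpotent. Put
\begin{equation}\label{eq:inner}
(Z,Y)(r)=\begin{cases}
(2r/\underline r)^2\,(Z_F,K_FZ_F), & 0<r\le\underline r/2,\\
(1-s)(Z_F,K_FZ_F)+s\,(Z,Y)(\underline r), & r=(1+s)\underline r/2,\ \ 0\le s\le1 .
\end{cases}
\end{equation}

\textit{The feedback.} Let $\E_*=\E(Z(\overline r))$, or $\E_*=\R^n$ if $\overline r=\infty$. For $x\in\E_*\setminus\{\zero\}$ the scalar equation $x^\top Z(r)^{-1}x=1$ is strictly monotone in $r$ and has one root $V_h(x)$ (Lemma \ref{lem:V}). We set $V_h(\zero)=0$, $\tilde u_h(\zero)=\zero$ and
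\begin{equation}\label{eq:uh}
\tilde u_h(x)=Y(r)Z(r)^{-1}x,\qquad r=V_h(x),\quad x\in\E_*\setminus\{\zero\}.
\end{equation}

\textit{States outside $\E_*$, if $\overline r<\infty$.} Let $\|x\|_*^2=x^\top Z(\overline r)^{-1}x$ and
\[
\overline\gamma=\max\{\tfrac12,\|A_h+B_h\bar K(\overline r)\|_*\}.
\]
Lemma \ref{lem:step} shows that $\overline\gamma<1$ for small $\varepsilon$. Let $\Pi_j$ be the projector with kernel $\ker F^j$ that is orthogonal for $\|\cdot\|_*$. Let $\chi$ be the continuous function equal to $1$ on $[0,1]$, equal to $0$ on $[1/\overline\gamma,\infty)$ and affine in between. For $x\notin\E_*$ put
\begin{equation}\label{eq:outer}
\begin{gathered}
\tilde u_h(x)=\bar K(\overline r)\pi(x)+K_F(x-\pi(x)),\\
\pi(x)=\sum_{j=1}^{\tilde n}\chi(\|\Pi_{j-1}x\|_*)(\Pi_{j-1}-\Pi_j)x .
\end{gathered}
\end{equation}

Like \eqref{eq:u}, this feedback is evaluated by solving at most one monotone scalar equation.

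\begin{theorem}[Consistent discretization]\label{thm:main}
Let $\{A,B\}$ be controllable and let $u$ be any feedback from Theorem \ref{thm:known}. There is $\varepsilon_0>0$, depending only on the data in Theorem \ref{thm:known}, such that the following holds for every $\varepsilon\in(0,\varepsilon_0]$, every $c\ge0$ ($c=0$ if $\mu>0$) and every $h\in(0,h_0)$.
\begin{itemize}
\item[1)] The map $\tilde u_h$ is globally Lipschitz, and $\tilde u_h-u=O(h)$ as $h\to0$, uniformly on compact subsets of $\R^n\setminus\{\zero\}$. If $K_0=\zero$, then $\tilde u_h(\dn_\kappa x)=\kappa^{1+\mu}\tilde u_{\kappa^\mu h}(x)$ for all $\kappa>0$.
\item[2)] If $\mu<0$, the sampled-time loop is finite-time stable. There are $N$ and $c_*$, independent of $h$, $c$ and $x_0$, such that its settling time satisfies $T_h(x_0)\le T(x_0)+Nh$, and
\begin{equation}\label{eq:deadline}
T_h(x_0)\le\max\{T(x_0),\tilde nh\}\quad\text{for all }x_0\in\R^n\quad\text{if }c\ge c_* .
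\end{equation}
\item[3)] If $\mu>0$, the sampled-time loop is nearly fixed-time stable. For all $x_0\in\R^n$,
\begin{align*}
\|x(t)\|_\dn&\le(\mu\rho t)^{-1/\mu}, && t\ge\tilde nh, &&\text{if }K_0=\zero,\\
\|x_k\|_\dn&\le\max\{(\mu\rho t_k)^{-1/\mu},h^{1/(2\tilde n\mu)}\}, && k\ge\tilde n, &&\text{if }K_0\ne\zero .
\end{align*}
\item[4)] If $\mu<0$, $K_0=\zero$ and $c=0$, then each set $\{\|x\|_\dn\le R\}$ with $R\ge\underline r$ is invariant for \eqref{eq:loop}, and $\sup\|\tilde u_h\|\le\sup\|u\|$ on this set.
\end{itemize}
In particular, $\tilde u_h$ is a consistent discretization of $u$ if $K_0=\zero$, and a conditionally consistent one otherwise.
\end{theorem}

The periods $h\ge h_0$ are treated in Corollary \ref{cor:iff}.

\begin{remark}[On sharpness]
Let $K_0=\zero$ or $m=1$. A solution is analytic on each sampling interval. So if it settles before the time $\tilde nh$, then $x_{\tilde n-1}=\zero$. By Lemma \ref{lem:db}, every sampled-time controller thus has $T_h(x_0)\ge\tilde nh$ for almost all $x_0$. Next, for any consistent discretization of \eqref{eq:u}, Gronwall's inequality shows that the sampled solution converges to the continuous-time one on compact subsets of $[0,T(x_0))$. Hence $\liminf_{h\to0}T_h(x_0)\ge T(x_0)$. So neither term in \eqref{eq:deadline} can be multiplied by a constant less than one.
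\end{remark}

The parameter $c$ exchanges control amplitude for time. The amplitude bound 4) is proved for $c=0$, and \eqref{eq:deadline} for large $c$.

\subsection{Robustness analysis}

We add a bounded measurable perturbation $q_p$ and a bounded noise $q_m$:
\begin{equation}\label{eq:pert}
\dot x(t)=Ax(t)+B\tilde u_h(x_k+q_m(t_k))+q_p(t),\qquad t\in[t_k,t_{k+1}).
\end{equation}
Let $\|q\|_\infty$ be the larger of $\operatorname{ess\,sup}\|q_p\|$ and $\sup_k\|q_m(t_k)\|$. The system is Input-to-State Stable (ISS) if $\|x(t)\|\le\xi(\|x_0\|,t)+\gamma(\|q\|_\infty)$ for some $\xi\in\mathcal{KL}$ and $\gamma\in\mathcal K$.

\begin{theorem}\label{thm:iss}
Let the assumptions of Theorem \ref{thm:main} hold.
\begin{itemize}
\item[1)] If $\mu>-1$ or $K_0\ne\zero$, then \eqref{eq:pert} is ISS for each $h\in(0,h_0)$.
\item[2)] Let $\mu=-1$, $K_0=\zero$ and $0<\bar q<\rho\beta$. There is $C$, independent of $h$, with the following property. If $q_m=\zero$, $q_p(t)\in\im B$ and $\|q\|_\infty\le\bar q$, then every solution satisfies $\|D_h^{-1}x(t)\|\le C\|q\|_\infty$ after a finite time.
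\end{itemize}
\end{theorem}

For comparison, ISS in \cite[Theorem 7]{PEP} requires $\mu>-\beta$, where $\beta\le1$, and assumes global asymptotic stability of the unperturbed sampled loop. In case 2) the feedback \eqref{eq:u} is a bounded sliding mode control, so perturbations of arbitrary size cannot be tolerated. The margin $\rho\beta$ is the one given by the continuous-time estimate $\frac{d}{dt}\|x\|_\dn\le-\rho+\|q_p\|/\beta$. For a chain of $n$ integrators, the $i$-th coordinate is of order $\|q\|_\infty h^{n-i+1}$. This is the sliding accuracy of \cite{Lev05}, with a factor that vanishes with the perturbation.

\subsection{General feedback}

If continuity of $\tilde u_h$ is not required, the special form \eqref{eq:u} can be dropped. In this subsection, continuous-time solutions are understood in the sense of Filippov \cite{Fil88} and need not be unique.

\begin{theorem}\label{thm:general}
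Let $u:\R^n\to\R^m$ be measurable, locally bounded, and continuous on an open set $\mathcal O\subset\R^n\setminus\{\zero\}$. Suppose that $u$ makes \eqref{eq:plant} finite-time stable with a settling-time bound $T$, or nearly fixed-time stable with the envelope \eqref{eq:b}. Then $\{A,B\}$ is controllable, and for all sufficiently small $h$ there are locally bounded maps $\tilde u_h$ such that $\tilde u_h\to u$ uniformly on compact subsets of $\mathcal O$ and, respectively,
\begin{itemize}
\item[1)] the sampled-time loop is finite-time stable, and $x(t)=\zero$ for all $x_0$ and all $t\ge\max\{T(x_0),\tilde nh\}$;
\item[2)] the sampled-time loop is nearly fixed-time stable, and $\|x(t)\|\le b(t)+o(1)$ as $h\to0$, uniformly in $x_0$ and $t\ge\tilde nh$.
\end{itemize}
\end{theorem}

Case 1) includes fixed-time stabilizers, for which $T$ is bounded. This theorem is an existence statement. We claim neither continuity nor robustness for its feedbacks.

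\begin{corollary}[Criterion of consistency]\label{cor:iff}
Let $u$ be as in Theorem \ref{thm:general} with $\mathcal O=\R^n\setminus\{\zero\}$. Then $u$ has a conditionally consistent discretization. It has a consistent discretization if and only if $\{A_h,B_h\}$ is controllable for every $h>0$. For the feedback \eqref{eq:u}, each $\tilde u_h$ can be taken globally Lipschitz.
\end{corollary}

Sampling preserves controllability for all $h$ when $A$ has a real spectrum \cite{KHN63}. So the criterion holds for all plants admitted in \cite[Assumptions 1 and 2]{PEP}.

\section{Example}

Consider the double integrator $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, $B=e_2$. The static discretization of \cite{PEP} is
\begin{equation}\label{eq:old}
u_h^\circ(x)=e_2^\top[B_h,\ A_hB_h]^{-1}\bigl(Q_{2h}(\|x\|_\dn)-A_h^2\bigr)x,
\end{equation}
where $Q_{2h}(r)=\zero$ if $r^{-\mu}+2\mu\rho h\le0$.

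\begin{proposition}\label{prop:fail}
Let $\mu\in[-1,1/2]\setminus\{0\}$, $g=1-\mu$, $\rho=1$ and $\omega\ge20$. The matrices $K_0=\zero$, $G_0=-e_1e_1^\top$,
\[
X=\begin{bmatrix}1&-g\\-g&g^2+\omega^2\end{bmatrix},\qquad K=-\begin{bmatrix}g^2+\omega^2&\ 1+g\end{bmatrix}
\]
satisfy \eqref{eq:G0} and \eqref{eq:LMI}. For every $h>0$, the sampled-time loop with the feedback \eqref{eq:old} has a nonzero equilibrium.
\end{proposition}

For these gains the condition of \cite[Theorem 5]{PEP} fails, and faster sampling does not help. Theorem \ref{thm:main} applies to the same gains for every $h>0$, with $K_F=-[\,h^{-2},\ \tfrac32h^{-1}]$. For $\mu<0$ and $c\ge c_*$ it gives $T_h\le\max\{T,2h\}$.

\section{Conclusions}

For the feedbacks of Corollary \ref{cor:iff}, loss of controllability under sampling is the only obstruction to a consistent discretization. For small periods, a finite settling time can be kept up to the floor of $\tilde n$ periods. For the homogeneous controllers \eqref{eq:u} this is achieved by a Lipschitz feedback given by explicit formulas and one scalar equation. We have not optimized the thresholds $\varepsilon_0$ and $c_*$. We also leave open whether $\tilde u_h$ in Theorem \ref{thm:general} can be chosen continuous whenever $u$ is continuous.

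\section{Appendix}

\subsection{Auxiliary results}

The results of this subsection use Lemma \ref{lem:db}, whose proof in the next subsection is independent of them. Until stated otherwise, $C$ denotes constants that depend only on the data in Theorem \ref{thm:known}. For $r\in J_h$ write
\[
\ell=r^{-\mu},\qquad\delta=h/\ell\le\varepsilon,\qquad M(r)=\dn_r^{-1}(A_h+B_h\bar K(r))\dn_r .
\]

\begin{lemma}\label{lem:step}
Let $\varepsilon$ be sufficiently small and $h<h_0$. There is a function $\epsilon:J_h\to[0,1/2]$ with the following properties.
\begin{itemize}
\item[1)] For each $r\in J_h$ there is $r'\in(0,r)$ such that
\[
\|\dn_{r'}^{-1}(A_h+B_h\bar K(r))\dn_r\|\le1,\qquad |(r')^{-\mu}-r^{-\mu}|\ge|\mu|\rho h\,(1-\epsilon(r)).
\]
In particular, $\|M(r)\|\le(r'/r)^\beta<1$.
\item[2)] If $r^{(i)}\in J_h$ and the numbers $(r^{(i)})^{-\mu}$ differ pairwise by at least $|\mu|\rho h/2$, then $\sum_i\epsilon(r^{(i)})\le1$.
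\item[3)] $\|M(r)\|\le1-\rho\beta\delta+C\delta^2$ for $r\in J_h$.
\end{itemize}
\end{lemma}

\textbf{Proof.} Take $\varepsilon\le1/(2\rho)$. Then $1+\mu\rho\delta\ge1/2$, so \eqref{eq:mid} is well defined. Put $a=1+\|A^{[\ell]}\|$. If $K_0=\zero$ or $\ell\le1$, then $a\le C$. Otherwise $a\le C\ell^{\tilde n}$ and $\delta a^2\le Ch\ell_h^{2\tilde n-1}=Ch^{1/(2\tilde n)}$. In all cases
\begin{equation}\label{eq:small}
\delta a^2\le C\varepsilon .
\end{equation}

By \eqref{eq:scale}, the variables $y(s)=\dn_r^{-1}x(\ell s)$ and $v(s)=r^{-1-\mu}u(\ell s)$ obey $y'=A^{[\ell]}y+Bv$. By \eqref{eq:Q}, the continuous-time solution with $\|y(0)\|=1$ is $y(s)=\Phi(s)y(0)$, where $\Phi(s)=Q_s(1)$ is a fixed smooth function on $[0,1/(2\rho)]$. Along this solution $Bv(s)=\Psi(s)y(0)$, where $\Psi=\Phi'-A^{[\ell]}\Phi$. The gain $\bar K(r)$ holds the value $v(\delta/2)$ on $[0,\delta]$. Therefore
\[
M(r)-\Phi(\delta)=\int_0^\delta e^{(\delta-s)A^{[\ell]}}\bigl(\Psi(\delta/2)-\Psi(s)\bigr)ds .
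\]
Here $\|\Psi'\|,\|\Psi''\|\le Ca$, and the exponential differs from $I_n$ by at most $Ca\delta$, by \eqref{eq:small}. With $I_n$ in place of the exponential, the integral is the error of the midpoint rule, which is at most $Ca\delta^3$. Hence
\begin{equation}\label{eq:defect}
\|M(r)-\Phi(\delta)\|\le Ca^2\delta^3 .
\end{equation}

The matrix $\Phi(\delta)$ is $\dn_{r_h/r}$ times an orthogonal matrix. So $\|\Phi(\delta)\|\le(1+\mu\rho\delta)^{-\beta/\mu}$, and 3) follows from \eqref{eq:small} and \eqref{eq:defect}. For the same reason
\[
\|\dn_{r_h}^{-1}(A_h+B_h\bar K(r))\dn_r\|\le1+Ca^2\delta^3 .
\]
With this constant put $r'=r_h(1+Ca^2\delta^3)^{1/\beta}$. Then the first inequality in 1) holds. Since $r_h^{-\mu}=\ell+\mu\rho h$ and $\ell\delta=h$,
\[
|(r')^{-\mu}-\ell-\mu\rho h|\le|\mu|\rho h\,\epsilon(r),\qquad \epsilon(r):=Ca^2\delta^2,
\]
with a larger $C$. By \eqref{eq:small}, $\epsilon(r)\le1/2$ for small $\varepsilon$. This gives $r'<r$ and proves 1).

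In 2), the terms with $K_0=\zero$ or $\ell\le1$ contribute at most
\[
C\sum_{j\ge0}(1/\varepsilon+j|\mu|\rho/2)^{-2}\le C\varepsilon .
\]
There are at most $C\ell_h/h$ other terms, each bounded by $Ch^2\ell_h^{2\tilde n-2}$. They contribute at most $Ch^{1/(2\tilde n)}\le C\varepsilon$. So 2) holds for small $\varepsilon$. \hfill$\square$

\begin{lemma}\label{lem:V}
Let $\varepsilon$ and $h$ be as in Lemma \ref{lem:step}.
\begin{itemize}
\item[1)] $V_h$ is well defined and continuous on $\E_*$, and locally Lipschitz away from zero. Its sublevel sets are the ellipsoids $\E(Z(r))$.
\item[2)] $f(\E_*)\subset\E_*$, and $V_h(f(x))<V_h(x)$ for $x\in\E_*\setminus\{\zero\}$.
\item[3)] Every solution of \eqref{eq:loop} satisfies $x_{\tilde n}\in\E_*$.
\item[4)] If $x_j\in\E_*$, $k\ge j$ and $V_h(x_k)>\underline r$, then
\[
\operatorname{sign}(\mu)\bigl(V_h(x_k)^{-\mu}-V_h(x_j)^{-\mu}\bigr)\ge|\mu|\rho h\,(k-j-1).
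\]
\item[5)] If $\underline r>0$, there is $N_0$ such that solutions starting in $\E(Z(\underline r))$ reach $\E(Z_F)$ within $N_0$ steps. From $\E(Z_F)$ they reach zero within $\tilde n$ steps. If $\mu<0$, then $N_0$ and $1/\eta$ are bounded uniformly in $h$ and $c$.
\end{itemize}
\end{lemma}

\textbf{Proof.} \textbf{1)} On $J_h$ we have $-\beta/2\le r\lambda'/\lambda\le0$, so
\[
rZ'(r)=\lambda^2\dn_r\bigl(G+G^\top+2(r\lambda'/\lambda)I_n\bigr)\dn_r^\top\succeq\beta Z(r).
\]
By \eqref{eq:eta}, $Z'\succ0$ also on both pieces of \eqref{eq:inner}. The function $Z$ is continuous and tends to $\zero$ as $r\to0$. If $\overline r=\infty$, then $Z(r)^{-1}\to\zero$ as $r\to\infty$. The slope of $x^\top Z(r)^{-1}x$ in $r$ is negative and bounded away from zero on compact sets of pairs $(r,x)$ with $r>0$, $x\ne\zero$. This proves 1).

\textbf{2)} Let $r=V_h(x)>\underline r$ and $r''=\max\{r',\underline r\}<r$. Then $\|\dn_r^{-1}x\|=\lambda(r)$, and Lemma \ref{lem:step} gives $\|\dn_{r''}^{-1}f(x)\|\le\lambda(r)\le\lambda(r'')$. Thus
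\begin{equation}\label{eq:dec}
V_h(f(x))\le\max\{r',\underline r\}<r .
\end{equation}
For the levels $r\le\underline r$ put $\underline\gamma=\max\{1/2,\|M(\underline r)\|\}<1$. By the Schur complement, $A_h+B_hYZ^{-1}$ maps $\E(Z)$ into $\underline\gamma\,\E(Z)$ if and only if
\[
\begin{bmatrix}\underline\gamma^2Z&A_hZ+B_hY\\(A_hZ+B_hY)^\top&Z\end{bmatrix}\succeq0 .
\]
This inequality is linear in $(Z,Y)$. It holds for $(Z,Y)(\underline r)$. It holds for $(Z_F,K_FZ_F)$ because $FZ_FF^\top\preceq Z_F/4$. So it holds for all pairs \eqref{eq:inner}, and
\begin{equation}\label{eq:contr}
f(x)\in\E(\underline\gamma^2Z(r))\qquad\text{if }0<r=V_h(x)\le\underline r .
\end{equation}

\textbf{3)} Let $\overline r<\infty$. We have $\Pi_0=I_n$ and $\Pi_{\tilde n}=\zero$. The vectors $(\Pi_{j-1}-\Pi_j)x$ are mutually orthogonal and sum to $x$, and $\|\Pi_jx\|_*$ is nonincreasing in $j$. Let $j_0$ be the first index with $\|\Pi_{j_0}x\|_*\le1/\overline\gamma$. The terms of $\pi(x)$ with $j\le j_0$ vanish, so $\|\pi(x)\|_*\le\|\Pi_{j_0}x\|_*\le1/\overline\gamma$. For $x\notin\E_*$,
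\begin{equation}\label{eq:fout}
f(x)=(A_h+B_h\bar K(\overline r))\pi(x)+F(x-\pi(x)),
\end{equation}
and the first term lies in $\E_*$. Suppose that $x\in\E_*+\ker F^i$, that is, $\|\Pi_ix\|_*\le1$. Then $\chi=1$ in all terms with $j>i$, so $x-\pi(x)\in\ker F^i$. Hence $f(x)\in\E_*+\ker F^{i-1}$. As $\ker F^{\tilde n}=\R^n$, the invariant set $\E_*$ is reached within $\tilde n$ steps.

\textbf{4)} By 2), all values $V_h(x_i)$, $j\le i\le k$, exceed $\underline r$. By \eqref{eq:dec} and Lemma \ref{lem:step}, the quantity $\operatorname{sign}(\mu)V_h(x_i)^{-\mu}$ increases in the step from $i$ to $i+1\le k$ by at least $|\mu|\rho h(1-\epsilon(V_h(x_i)))\ge|\mu|\rho h/2$. Sum these inequalities and apply part 2) of Lemma \ref{lem:step}.

\textbf{5)} Let $r=(1+s)\underline r/2$ with $0\le s\le1$. Since $Z(r)\succeq Z_F\succeq\eta Z(\underline r)$,
\[
\underline\gamma^2Z(r)\preceq Z(r)-(1-\underline\gamma^2)\eta\,\bigl(Z(\underline r)-Z_F\bigr).
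\]
By \eqref{eq:contr}, each step either lowers $s$ by at least $(1-\underline\gamma^2)\eta$ or ends in $\E(Z_F)$. So $N_0=\lceil1/((1-\underline\gamma^2)\eta)\rceil$ suffices. On the invariant set $\E(Z_F)$ we have $f(x)=Fx$.

Let $\mu<0$. Then $\underline r^{-\mu}=h/\varepsilon$, and Lemma \ref{lem:step} gives $\|M(\underline r)\|\le(1-|\mu|\rho\varepsilon/2)^{\beta/|\mu|}$. By \eqref{eq:scale}, the conditions \eqref{eq:eta} read
\[
\eta S\preceq\tfrac12I_n,\qquad\eta\|\tilde KS\tilde K^\top\|\le\|K\|^2,\qquad S=\sum_{j<\tilde n}4^j\tilde F^j(\tilde F^j)^\top,
\]
where $\tilde F=D_\varepsilon\hat F_hD_\varepsilon^{-1}$ and $\tilde K=\hat K_hD_\varepsilon^{-1}$. These matrices do not involve $c$, and they are bounded in $h$ by Lemma \ref{lem:db}. So $1/\eta$ and $N_0$ are bounded. \hfill$\square$

\subsection{The proof of Lemma \ref{lem:db}}

We first recall a dead-beat construction. Let $\{\mathsf A,\mathsf B\}$ be controllable with index $\nu$, let $\mathsf A$ be invertible, and let $\mathsf b_l$ be the columns of $\mathsf B$. Order the vectors $\mathsf A^{-i}\mathsf b_l$, $1\le i\le\nu$, first by $i$ and then by $l$. Discard each vector that is a combination of its predecessors. If $\mathsf A^{-i}\mathsf b_l$ is discarded, so is $\mathsf A^{-i-1}\mathsf b_l$. What remains is a basis $\{\mathsf A^{-i}\mathsf b_l:1\le i\le n_l\}$ with $0\le n_l\le\nu$. Define $\mathsf K$ on this basis as $-e_l$ for $i=1$ and as $\zero$ for $i>1$. Then $\mathsf A+\mathsf B\mathsf K$ annihilates the basis vectors with $i=1$ and lowers $i$ by one in the others. So $(\mathsf A+\mathsf B\mathsf K)^\nu=\zero$. The same numbers $n_l$ give a basis for all nearby pairs, and the resulting gain depends continuously on the pair.

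By \eqref{eq:scale},
\begin{equation}\label{eq:hat}
\hat A_h:=D_h^{-1}A_hD_h=e^{A^{[h]}},\qquad\hat B_h:=D_h^{-1}B_h=\int_0^1e^{sA^{[h]}}B\,ds .
\end{equation}
As $h\to0$, this pair tends to $\{e^{A_0},\Gamma B\}$, where $\Gamma=\int_0^1e^{sA_0}ds$ is invertible and commutes with $A_0$. If $K_0=\zero$, it equals this limit for all $h$.

The limit pair has index $\tilde n$. Indeed, $\Delta=e^{A_0}-I_n=A_0\Gamma$ satisfies $\Delta^{\tilde n}=\zero$, and $A_0=\ln(I_n+\Delta)$ is a polynomial in $\Delta$. So $\sum_{j<\tilde n}\im\Delta^j\Gamma B$ is $A_0$-invariant and contains $\im\Gamma B$; hence it is $\R^n$. Since $\rank\Delta^j\Gamma B=\rank A_0^jB$, and these ranks are positive and add up to $n$, the term $j=\tilde n-1$ cannot be omitted.

Applying the construction at the limit pair gives $\hat K_h$ with the stated properties. The last claim follows from the value of the index if $K_0=\zero$. If $m=1$, then $\tilde n=n$ and it follows by counting dimensions. \hfill$\square$

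\subsection{The proof of Theorem \ref{thm:main}}

\textbf{1) Regularity and approximation.} By Lemma \ref{lem:V}, the map \eqref{eq:uh} is locally Lipschitz on $\E_*\setminus\{\zero\}$. If $\underline r>0$, it is linear near zero. Each term of $\pi$ is a linear image of $\chi(\|y\|_*)y$ with $y=\Pi_{j-1}x$, so \eqref{eq:outer} is globally Lipschitz. On $\partial\E_*$ we have $\pi(x)=x$, so the two formulas agree there. This proves the global Lipschitz property for $K_0\ne\zero$.

For $K_0=\zero$ it remains to bound the derivative at the interior levels of the noncompact interval $J_h$. There
\[
\tilde u_h(x)=r^{1+\mu}H(\delta)y,\qquad y=\dn_r^{-1}x,\qquad\|y\|=\lambda(r),
\]
where $H$ is smooth on $[0,\varepsilon]$ and $\lambda$ is bounded. We have $dy=\dn_r^{-1}dx-Gy\,dr/r$. Differentiating $\|y\|^2=\lambda^2$ gives
\[
y^\top\dn_r^{-1}dx=(y^\top Gy+r\lambda\lambda')\,dr/r,\qquad y^\top Gy+r\lambda\lambda'\ge\beta\lambda^2/2 .
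\]
So $|dr|/r$, $|d\delta|$ and $\|dy\|$ are bounded by a constant times $\|\dn_r^{-1}dx\|$. Then $\|d\tilde u_h\|$ is bounded by a constant times $r^{1+\mu}\|\dn_r^{-1}dx\|=\|D_\ell^{-1}dx\|$, and $D_\ell^{-1}$ is bounded for $\ell\ge h/\varepsilon$. The displayed formula for $\tilde u_h$ also gives continuity at zero when $\underline r=0$. Hence $\tilde u_h$ is globally Lipschitz.

Let $x$ range over a compact subset of $\R^n\setminus\{\zero\}$, and put $\varrho=\|x\|_\dn$. For small $h$ we have $[\varrho/2,\varrho]\subset J_h$, and $\lambda=1+O(h)<2^\beta$ on this interval. So $x$ lies in $\E(Z(\varrho))$ but not in $\E(Z(\varrho/2))$. By \eqref{eq:norms}, $r=V_h(x)$ satisfies $1\le\varrho/r\le\lambda(r)^{1/\beta}=1+O(h)$. Thus $\bar K(r)=K^c(\varrho)+O(h)$, which is the approximation property.

Let $K_0=\zero$. Replacing $(\kappa^\mu h,r)$ by $(h,\kappa r)$ leaves $\delta$, $\lambda$, $\eta$ and $\overline\gamma$ unchanged and multiplies $\underline r$ and $\overline r$ by $\kappa$. It replaces $Z$ by $\dn_\kappa Z\dn_\kappa^\top$, each gain $K'$ by $\kappa^{1+\mu}K'\dn_\kappa^{-1}$, and $\Pi_j$ by $\dn_\kappa\Pi_j\dn_\kappa^{-1}$. This gives the dilation symmetry.

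\textbf{Lyapunov stability.} Since $\tilde u_h$ is Lipschitz and vanishes at zero, $\|x(t)\|\le C_h\|x_k\|$ on $[t_k,t_{k+1}]$ for some $C_h$. By parts 1)--3) of Lemma \ref{lem:V}, $\sup_t\|x(t)\|$ is bounded on bounded sets of initial states and tends to zero with $x_0$. So it has a majorant of class $\mathcal K_\infty$.

\textbf{2) Negative degree.} Put $\theta(r)=r^{-\mu}/(|\mu|\rho)$ and $N=N_0+2\tilde n+2$, where $N_0$ is uniform in $h$ and $c$. Let $r=V_h(x_0)$ if $x_0\in\E_*$, and $r=\overline r$ otherwise.

Suppose that $r\ge\underline r$. Then $V_h(x_{\tilde n})\le r$. By part 4) of Lemma \ref{lem:V}, $V_h(x_k)>\underline r$ implies $t_k\le\theta(r)+(\tilde n+1)h$. Part 5) now gives $T_h(x_0)\le\theta(r)+Nh$. On the other hand, $\|\dn_r^{-1}x_0\|\ge\lambda(r)$. So \eqref{eq:cont} and \eqref{eq:norms} yield $T(x_0)\ge\theta(r)(1+c\delta)^p$, where $p=|\mu|\beta/(2\alpha)\in(0,1)$. By concavity and $\delta\le\varepsilon$,
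\[
T(x_0)-\theta(r)\ge\frac{h}{|\mu|\rho}\,\frac{(1+c\delta)^p-1}{\delta}\ge\frac{h}{|\mu|\rho}\,\frac{(1+c\varepsilon)^p-1}{\varepsilon}.
\]
The right side is nonnegative, and it is at least $Nh$ for large $c$. So $T_h\le T+Nh$ for all $c$, and $T_h\le T$ for large $c$.

Suppose that $r<\underline r$ and $x_0\notin\E(Z_F)$. Then $T_h(x_0)\le Nh$. Since $Z_F\succeq\eta Z(\underline r)$, we have $\|\dn_{\underline r}^{-1}x_0\|>\sqrt\eta\,(1+c\varepsilon)^{\beta/2}$. For large $c$ this exceeds $1$, and \eqref{eq:norms} gives
\[
T(x_0)\ge\frac{h}{|\mu|\rho\varepsilon}\,\eta^{|\mu|/(2\alpha)}(1+c\varepsilon)^p\ge Nh .
\]
Finally, $T_h(x_0)\le\tilde nh$ on $\E(Z_F)$. All thresholds for $c$ are independent of $h$ and $x_0$, because $1/\eta$ is uniformly bounded. This proves 2).

\textbf{3) Positive degree.} Here $V_h=\|\cdot\|_\dn$ at the levels in $J_h$, and $\overline r^{\,-\mu}=h/\varepsilon$. Let $k\ge\tilde n$. By parts 3) and 4) of Lemma \ref{lem:V}, either $\|x_k\|_\dn\le\underline r$ or
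\begin{equation}\label{eq:head}
\|x_k\|_\dn^{-\mu}\ge h/\varepsilon+\mu\rho h(k-\tilde n-1).
\end{equation}
The right side is at least $\mu\rho t_k$ for small $\varepsilon$. If $K_0\ne\zero$, then $\underline r=h^{1/(2\tilde n\mu)}$, and we obtain the stated estimate. By part 5) of Lemma \ref{lem:V}, all solutions then vanish after a common number of steps.

If $K_0=\zero$, then $\underline r=0$. Let $r=\|x_k\|_\dn>0$. In the variables used in the proof of Lemma \ref{lem:step}, the step from $x_k$ has length $\delta$ and obeys $y'=A_0y+\Psi(\delta/2)y(0)$ with $\|\Psi\|\le C$. So $\|\dn_r^{-1}x(t)\|\le1+C\delta$ on $[t_k,t_{k+1}]$. By \eqref{eq:norms}, $\|x(t)\|_\dn^{-\mu}\ge r^{-\mu}-Ch$. If $1/\varepsilon\ge C+\mu\rho(\tilde n+2)$, then \eqref{eq:head} gives $\|x(t)\|_\dn^{-\mu}\ge\mu\rho t_{k+1}\ge\mu\rho t$. In both cases the loop is nearly fixed-time stable.

\textbf{4) Amplitude.} The set in question is $\E(Z(R))$, so it is invariant. The supremum of $\|u\|$ on it is $\|K\|R^{1+\mu}$. At the levels in $J_h$, $\tilde u_h(x)$ is the value of $u$ at the point $Q_{h/2}(\|x\|_\dn)x$ of the same set. For the lower levels put $\bar u=\|K\|\underline r^{\,1+\mu}$. The bound $\|YZ^{-1}x\|\le\bar u$ on $\E(Z)$ is equivalent to
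\[
\begin{bmatrix}\bar u^2I_m&Y\\Y^\top&Z\end{bmatrix}\succeq0 .
\]
This inequality is convex in $(Z,Y)$. It holds for $(Z,Y)(\underline r)$ by the preceding argument, for $(Z_F,K_FZ_F)$ by \eqref{eq:eta}, and for $(\zero,\zero)$. So it holds for all pairs \eqref{eq:inner}. \hfill$\square$

\subsection{The proof of Theorem \ref{thm:iss}}

Fix $h$; constants may now depend on $h$, $\varepsilon$ and $c$. As $\tilde u_h$ is globally Lipschitz,
\begin{equation}\label{eq:w}
x_{k+1}=f(x_k)+w_k,\qquad\|w_k\|\le C\|q\|_\infty,\qquad\|x(t)\|\le C(\|x_k\|+\|q\|_\infty)
\end{equation}
for $t\in[t_k,t_{k+1}]$. Call a compact set $\mathcal W$ \emph{tolerated} if, for $w_k\in\mathcal W$, the solutions from any bounded set are uniformly bounded, and all solutions eventually stay in one compact set $\mathcal S$. We use two observations.

a) Let $\mathcal W$ be tolerated and $\zeta>0$. By Theorem \ref{thm:main}, some iterate $f^j$ maps $\mathcal S$ into the ball of radius $\zeta$. Since $f$ is Lipschitz, $\limsup\|x_k\|\le\zeta+C_j\sup\|w_k\|$. So for $w_k\in\mathcal W$ the ultimate bound tends to zero with $\sup\|w_k\|$, uniformly in $x_0$.

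b) Let $\overline r=\infty$. Suppose that for some $\vartheta<\rho\beta$ and all large $r$,
\begin{equation}\label{eq:tol}
\|\dn_r^{-1}w\|\le\vartheta\delta\qquad\text{for all }w\in\mathcal W .
\end{equation}
Then $\mathcal W$ is tolerated. Indeed, by part 3) of Lemma \ref{lem:step} there is $R$ such that for $r=V_h(x)\ge R$
\[
\|\dn_r^{-1}(f(x)+w)\|\le\lambda(r)(1-\rho\beta\delta+C\delta^2)+\vartheta\delta<\lambda(r).
\]
This means $V_h(f(x)+w)<V_h(x)$. By compactness, the decrease is uniform on each set $\{R\le V_h\le R'\}$. So every solution enters $\{V_h\le R\}$. Let $R_1\ge R$ bound $V_h(f(x)+w)$ for $V_h(x)\le R$ and $w\in\mathcal W$. Then $V_h(x_k)\le\max\{V_h(x_0),R_1\}$ for all $k$, and $V_h(x_k)\le R_1$ eventually.

\textbf{1)} Every closed ball is tolerated. If $\overline r<\infty$, this holds because $F$ is nilpotent and $f(x)-Fx$ is bounded on $\R^n$, by \eqref{eq:fout}. If $\overline r=\infty$, then $K_0=\zero$ and $-1<\mu<0$. The matrix $G$ is diagonalizable with eigenvalues at least $1$. So $\|\dn_r^{-1}\|\le C/r=o(\delta)$ as $r\to\infty$, and \eqref{eq:tol} holds.

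By part 2) of Lemma \ref{lem:V}, $f$ maps each $\E(Z(r))$ into its interior. Hence each of these ellipsoids remains invariant under small enough $w_k$. Together with a), this gives $\sigma_1,\sigma_2\in\mathcal K$ such that
\[
\sup_k\|x_k\|\le\sigma_1\bigl(\max\{\|x_0\|,\sup_k\|w_k\|\}\bigr),\qquad\limsup_{k\to\infty}\|x_k\|\le\sigma_2\bigl(\sup_k\|w_k\|\bigr).
\]
For a discrete-time system with a continuous right-hand side, these two properties together are equivalent to ISS \cite{JW01}. The estimates \eqref{eq:w} carry ISS over to \eqref{eq:pert}.

\textbf{2)} Here $\dn_r=D_r$. By \eqref{eq:scale} and the dilation symmetry, $D_h^{-1}x(hs)$ solves \eqref{eq:pert} with period $1$ and perturbation $q_p(hs)$. So we may take $h=1$, and then $\delta=1/r$. Let $\mathcal W$ be the closure of the set of vectors $w=\int_0^1e^{(1-s)A}q_p(s)ds$ with $q_p(s)\in\im B$ and $\|q_p(s)\|\le\bar q$. By \eqref{eq:scale},
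\[
\|\dn_r^{-1}w\|=\delta\Bigl\|\int_0^1e^{\delta(1-s)A}q_p(s)ds\Bigr\|\le\bar q\,\delta\,e^{\delta\|A\|}.
\]
So \eqref{eq:tol} holds and $\mathcal W$ is tolerated. By a), there is $q_0>0$ such that for $\|q\|_\infty\le q_0$ the state eventually stays in $\E(Z_F)$. There $x_{k+1}=Fx_k+w_k$, so $\|x_k\|\le C\|q\|_\infty$ after $\tilde n$ more steps. For $q_0\le\|q\|_\infty\le\bar q$ the same bound, with a larger $C$, follows from $x_k\in\mathcal S$. The times between samples are covered by \eqref{eq:w}. \hfill$\square$

\subsection{The proof of Theorem \ref{thm:general}}

If $\{A,B\}$ were not controllable, the state modulo the controllable subspace would obey an autonomous linear equation. Its nonzero solutions never vanish, and at no time are they bounded uniformly in the initial state. So $\{A,B\}$ is controllable, and we can use $D_h$, \eqref{eq:hat} and Lemma \ref{lem:db}.

We denote continuous-time solutions by $z$. They obey $\|z(t)\|\le\sigma(\|z(0)\|)$ with $\sigma\in\mathcal K_\infty$. They also satisfy $\dot z=Az+Bw$, where $w(t)$ is a measurable selection of the Filippov regularization of $u$ at $z(t)$. Thus $w$ is bounded when $z$ is bounded, and $w=u(z)$ when $z\in\mathcal O$.

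Fix $\zeta\in(0,1]$ and put
\[
\mathcal C=\{x:\ \|x\|\le1/\zeta,\ \operatorname{dist}(x,\R^n\setminus\mathcal O)\ge\zeta\},\qquad R=\sigma(1/\zeta)\ge1/\zeta,\qquad L=\tilde n+1 .
\]
Call a pair $(x,v)\in\R^n\times\R^m$ \emph{admissible} if $x\notin\mathcal C$ or $\|v-u(x)\|\le\zeta$. For all $h$ below some $h(\zeta)>0$ we construct a feedback whose pairs $(x,\tilde u_h(x))$ are admissible, and which satisfies 1), or 2) with $\zeta$ in place of $o(1)$. The theorem follows by letting $\zeta=\zeta(h)$ tend to zero slowly enough. Below, $h$ is small, and $C$ depends on $\zeta$ but not on $h$ or on the solution.

\textbf{a) A terminal set.} Put $\mathcal D=\{D_hy:\ \|\hat F_h^jy\|\le C_0\text{ for }0\le j<\tilde n\}$ and $\tilde u_h(x)=K_Fx$ on $\mathcal D$. This is an invariant neighborhood of zero, from which zero is reached in $\tilde n$ steps.

A solution $z$ with $z(2Lh)=\zero$ stays in the unit ball on $[0,2Lh]$, because its velocity is bounded there. So
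\[
D_h^{-1}z(0)=-\int_0^{2L}e^{-sA^{[h]}}Bw(hs)\,ds
\]
is bounded uniformly in $h$. We choose $C_0$, independent of $h$, so that $\mathcal D$ contains all these points $z(0)$. The control is bounded on $\mathcal D$ uniformly in $h$, and $\|D_h\|\le Ch$. So sampled solutions starting in $\mathcal D$ satisfy $\|x(t)\|\le Ch$. In particular $\mathcal D\cap\mathcal C=\emptyset$.

\textbf{b) Reproducing a block.} We claim that there is a nondecreasing function $\psi_h$ with the following property. For every solution $z$, the sampled plant can be steered from $x_0=z(0)$ to $x_L=z(Lh)$ through admissible pairs $(x_j,v_j)$, $0\le j<L$, with $\|v_j\|\le\psi_h(\|x_j\|)$.

Suppose first that $z$ meets the ball $\|x\|\le R$ during $[0,Lh]$. Then $\|z\|\le R+1$, $\|w\|\le C$ and $\|z(t)-z(0)\|\le Ch$ on this interval. The requirement $x_L=z(Lh)$ is
\[
\sum_{j=0}^{L-1}\hat A_h^{L-1-j}\hat B_h\bigl(v_j-w(0)\bigr)=\int_0^Le^{(L-s)A^{[h]}}B\bigl(w(hs)-w(0)\bigr)ds .
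\]
The matrix on the left has a right inverse that is bounded as $h\to0$, because the limit of \eqref{eq:hat} has index $\tilde n$. So we can take
\[
\|v_j-w(0)\|\le C\sup_{0\le t\le Lh}\|w(t)-w(0)\| .
\]
Then $\|v_j\|\le C$ and $\|x(t)-z(t)\|\le Ch$ on $[0,Lh]$. If some $x_j\in\mathcal C$, the whole arc of $z$ lies within $Ch$ of $x_j$. The function $u$ is uniformly continuous on the $\zeta/2$-neighborhood of $\mathcal C$. So $\|v_j-u(x_j)\|\le\zeta$ for small $h$, uniformly in $z$.

Suppose now that $z$ does not meet this ball. Consider the linear space of controlled sampled trajectories $p_0,\dots,p_L$ with $p_0=p_L=\zero$. For $\zero\ne p\in\im B_h$ it contains the time shifts of $\zero,p,Fp,\dots,F^{i-1}p,\zero$, where $i\le\tilde n$ is the least integer with $F^ip=\zero$. So for each $0<j<L$ the equation $p_j=\zero$ defines a proper subspace. A real linear space is not a finite union of proper subspaces. We can therefore fix one such trajectory with $p_j\ne\zero$ for all $0<j<L$.

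Join $z(0)$ to $z(Lh)$ by controls that are linear in these two points. Add the fixed trajectory multiplied by $C_h(\|z(0)\|+\|z(Lh)\|)$. If $C_h$ is large enough, independently of $z$, then $\|x_j\|\ge\|z(0)\|>R$ for $0\le j<L$. All pairs are then admissible, and
\[
\|v_j\|\le C_h'\bigl(\|z(0)\|+\sigma(\|z(0)\|)\bigr)\le C_h'\bigl(\|x_j\|+\sigma(\|x_j\|)\bigr).
\]
The claim follows with $\psi_h(s)=C+C_h'(s+\sigma(s))$.

\textbf{c) The finite-time case.} Let $\mathcal N(x)$ be the least number of steps in which $x$ can be steered into $\mathcal D$ through admissible pairs with $\|v_j\|\le\psi_h(\|x_j\|)$. Let $x\notin\mathcal D$, and take a solution $z$ from $x$. It reaches zero at a time $\tau\le T(x)$, and $\tau>2Lh$ by a). Let $i\ge1$ be the first integer with $\tau-iLh\le2Lh$. Then $z(iLh)\in\mathcal D$ and $\tau-iLh>Lh$. Applying b) to $i$ successive blocks, we obtain
\[
\mathcal N(x)\le iL<T(x)/h-\tilde n .
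\]
Let $\tilde u_h(x)$ be the first control of a shortest such path. Then $\mathcal N$ drops by one at each step until $\mathcal D$ is reached. Hence $x(t)=\zero$ for $t\ge\max\{T(x_0),\tilde nh\}$.

Both $T$ and $\tilde u_h$ are locally bounded, so the solutions from a bounded set are uniformly bounded. On the invariant neighborhood $\mathcal D$ of zero the loop is linear and dead-beat. These two facts give Lyapunov stability.

\textbf{d) The nearly fixed-time case.} Choose a multiple $N_h$ of $L$ such that the ball of radius $b(N_hh)$ lies in $\mathcal D$. For each point of the ball $\|x\|\le1/\zeta$ fix a solution $z$ starting there. It stays in the ball of radius $R$. Reproduce it block by block up to the step $N_h$, as in the first case of b). Let $\mathcal P_j$, $0\le j\le N_h$, be the set of $j$-th states of all these paths, and let $\mathcal P=\bigcup_j\mathcal P_j$. Then $\mathcal C\subset\mathcal P_0$ and $\mathcal P_{N_h}\subset\mathcal D$.

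For $x\in\mathcal P\setminus\mathcal D$ take the largest $j$ with $x\in\mathcal P_j$. Let $\tilde u_h(x)$ be the $j$-th control of a path whose $j$-th state is $x$. At all other points put $\tilde u_h(x)=K_Fx$. This feedback is admissible and locally bounded.

Since $F^{\tilde n}=\zero$, each solution enters $\mathcal P\cup\mathcal D$ within $\tilde n$ steps. From then on the index $j$ grows by at least one per step, until $\mathcal D$ is reached. So all solutions vanish within $N_h+2\tilde n$ steps, and Lyapunov stability follows as in c).

Let $k\ge\tilde n$ and $t\in[t_k,t_{k+1}]$. If $x_k\in\mathcal D$, then $\|x(t)\|\le Ch$. Otherwise $x_k$ has an index $j\ge k-\tilde n$, so $(j+L)h\ge t$. The corresponding solution $z$ has bounded velocity, and therefore
\[
\|x(t)\|\le\|z((j+L)h)\|+Ch\le b(t)+Ch .
\]
It remains to require $Ch\le\zeta$. \hfill$\square$

\subsection{The proof of Corollary \ref{cor:iff}}

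Theorem \ref{thm:general} gives a conditionally consistent discretization, and Theorem \ref{thm:main} gives a Lipschitz one for \eqref{eq:u}. If all pairs $\{A_h,B_h\}$ are controllable, we use a linear dead-beat gain for the remaining periods. It is Lyapunov stable and brings every state to zero by the time $nh$. Conversely, let $\{A_h,B_h\}$ be uncontrollable for some $h$. Modulo its controllable subspace, $x_k$ evolves by an invertible linear map that the control does not affect. This excludes both stability properties. \hfill$\square$

\subsection{The proof of Proposition \ref{prop:fail}}

The identities \eqref{eq:G0} are immediate. We have
\[
G=\begin{bmatrix}g&0\\0&1\end{bmatrix},\qquad\Omega=\begin{bmatrix}g&1\\-g^2-\omega^2&-g\end{bmatrix},\qquad\Omega X=\begin{bmatrix}0&\omega^2\\-\omega^2&0\end{bmatrix},\qquad\Omega^2=-\omega^2I_2 .
\]
The matrix $GX+XG^\top$ has a positive diagonal. Its determinant $4g(g^2+\omega^2)-g^2(1+g)^2$ is positive, since $g\in[1/2,2]$. So \eqref{eq:LMI} holds.

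Let $x=\xi e_1$ with $\xi>0$ and $\|x\|_\dn=r$; every $r>0$ occurs in this way. Since $Ax=\zero$, this point is an equilibrium if $u_h^\circ(x)=0$. Given $h>0$ and $s>0$, choose $r$ so that
\[
hr^\mu=\delta(s):=\frac{e^{\mu s}-1}{2\mu}=\frac12\int_0^se^{\mu t}dt\ge\frac{1-e^{-s}}2 .
\]
Then $r_{2h}=re^{-s}$ and $Q_{2h}(r)=\dn_re^{-sG}e^{s\Omega}\dn_r^{-1}$. Moreover, $e_2^\top[B_h,\ A_hB_h]^{-1}=h^{-2}[\,1,\ -h/2\,]$ and $e^{s\Omega}=I_2\cos\omega s+\omega^{-1}\Omega\sin\omega s$. Substitution in \eqref{eq:old} gives $u_h^\circ(x)=\xi h^{-2}(\phi(s)-1)$, where
\[
\phi(s)=e^{-gs}\Bigl(\cos\omega s+\frac g\omega\sin\omega s\Bigr)+\frac{\delta(s)e^{-s}}2\,\frac{g^2+\omega^2}\omega\,\sin\omega s .
\]
For $s\in[1/2,1]$ we have $e^{-s}\in[1/3,2/3]$, so $\delta(s)e^{-s}/2\ge1/18$. This interval is longer than $2\pi/\omega$. It thus contains a point with $\sin\omega s=1$, where $\phi>\omega/18>1$, and a point with $\sin\omega s=-1$, where $\phi<0$. By continuity, $\phi(s)=1$ for some $s$. The corresponding $x\ne\zero$ is an equilibrium. \hfill$\square$

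\begin{thebibliography}{99}
\bibitem{AB10} V. Acary and B. Brogliato. Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems. \emph{Systems \& Control Letters}, 59, 2010.
\bibitem{BB05} S. P. Bhat and D. S. Bernstein. Geometric homogeneity with applications to finite-time stability. \emph{Mathematics of Control, Signals, and Systems}, 17, 2005.
\bibitem{Efi17} D. Efimov, A. Polyakov, A. Levant, and W. Perruquetti. Realization and discretization of asymptotically stable homogeneous systems. \emph{IEEE Transactions on Automatic Control}, 62, 2017.
\bibitem{Fil88} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{HJL23} A. Hanan, A. Jbara, and A. Levant. Low-chattering discretization of sliding modes. In \emph{Sliding-Mode Control and Variable-Structure Systems: The State of the Art}, pages 229--264. Springer, 2023.
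\bibitem{HL03} T. Hu and Z. Lin. Composite quadratic Lyapunov functions for constrained control systems. \emph{IEEE Transactions on Automatic Control}, 48, 2003.
\bibitem{HAB20} O. Huber, V. Acary, and B. Brogliato. Lyapunov stability analysis of the implicit discrete-time twisting control algorithm. \emph{IEEE Transactions on Automatic Control}, 65, 2020.
\bibitem{JW01} Z.-P. Jiang and Y. Wang. Input-to-state stability for discrete-time nonlinear systems. \emph{Automatica}, 37, 2001.
\bibitem{KHN63} R. E. Kalman, Y. C. Ho, and K. S. Narendra. Controllability of linear dynamical systems. \emph{Contributions to Differential Equations}, 1, 1963.
\bibitem{Kor79} V. I. Korobov. A solution of the problem of synthesis using a controllability function. \emph{Doklady Akademii Nauk SSSR}, 248, 1979.
\bibitem{Lev05} A. Levant. Homogeneity approach to high-order sliding mode design. \emph{Automatica}, 41, 2005.
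\bibitem{Lev13} A. Levant. On fixed and finite time stability in sliding mode control. In \emph{IEEE Conference on Decision and Control}, 2013.
\bibitem{NG05} D. Ne\v{s}i\'c and L. Gr\"une. Lyapunov-based continuous-time nonlinear controller redesign for sampled-data implementation. \emph{Automatica}, 41, 2005.
\bibitem{OR81} J. O'Reilly. The discrete linear time invariant time-optimal control problem: an overview. \emph{Automatica}, 17, 1981.
\bibitem{PEB19} A. Polyakov, D. Efimov, and B. Brogliato. Consistent discretization of finite-time and fixed-time stable systems. \emph{SIAM Journal on Control and Optimization}, 57, 2019.
\bibitem{PEP15} A. Polyakov, D. Efimov, and W. Perruquetti. Finite-time and fixed-time stabilization: implicit Lyapunov function approach. \emph{Automatica}, 51, 2015.
\bibitem{PEP} A. Polyakov, D. Efimov, and X. Ping. Consistent discretization of finite/fixed-time controllers. arXiv:2207.03235, 2022. Journal version: Consistent discretization of homogeneous finite/fixed-time controllers for LTI systems, \emph{Automatica}, article 111118, 2023. Statements are cited from the arXiv version.
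\bibitem{SA25} R. Seeber and B. Andritsch. Proper implicit discretization of the super-twisting controller---without and with actuator saturation. \emph{Automatica}, 2025.
\bibitem{Teel92} A. R. Teel. Global stabilization and restricted tracking for multiple integrators with bounded controls. \emph{Systems \& Control Letters}, 18, 1992.
\bibitem{WK03} Z. Wan and M. V. Kothare. An efficient off-line formulation of robust model predictive control using linear matrix inequalities. \emph{Automatica}, 39, 2003.
\bibitem{Zapf26} M. Zapf, B. Andritsch, L. Fridman, and M. Horn. Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863, 2026.
\bibitem{Zim20} K. Zimenko, A. Polyakov, D. Efimov, and W. Perruquetti. Robust feedback stabilization of linear MIMO systems using generalized homogenization. \emph{IEEE Transactions on Automatic Control}, 65, 2020.
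\end{thebibliography}

\end{document}
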